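\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Structure-Based Self-Triggered Consensus Beyond the Inverse In-Degree: An Exact Criterion for Fixed and I.I.D.\ Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structure-based self-triggered algorithm of Liu, Lu, Jiao and Chen reaches consensus when every update interval stays a fixed fraction away from zero and below the inverse in-degree of its agent. We determine exactly which networks tolerate intervals equal to or longer than the inverse in-degree. For a fixed directed graph with a spanning tree, the only obstruction is an arithmetic condition on the cycles, which we call resonance. Every nonresonant network converges exponentially under a strictly larger bound, and no lower bound on the intervals is needed. For networks near resonance, the largest admissible excess is comparable to the distance from resonance, with constants depending only on the number of agents and the ratio of the weights. We also obtain the exact criterion for independently resampled weights whose mean graph has a spanning tree, under nonanticipating update rules with a positive lower bound. In this model, one root with a random in-degree removes the obstruction.
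\end{abstract}

\section{Introduction}

Agents that cooperate over a network exchange data at isolated instants, and a basic design question is how far apart these instants may be. Most event-triggered and self-triggered schemes choose them from measurements of the states; see the survey \cite{NGC}. Liu, Lu, Jiao and Chen \cite{LLJC} showed that the coupling weights alone suffice. In their distributed algorithm, agent $i$ broadcasts its state at times $t_i^k$ and moves according to the most recent broadcasts, weighted by a Laplacian $L=[l_{ij}]$. We call $l_{ii}(t_i^{k+1}-t_i^k)$ the \emph{load} of an update interval. Theorem 3 of \cite{LLJC} gives consensus if the graph has a spanning tree and all loads lie in $[\delta,1-\delta]$ for some $\delta>0$. Theorem 5 there gives almost sure consensus for the same loads when the agents redraw their weights independently at their updates and the mean graph has a spanning tree.

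Related work treats state-dependent triggers on balanced digraphs \cite{NC}, triggers with a designable minimum inter-event time \cite{BN}, and asynchronous periodic event detection \cite{MXS}. For arbitrary asynchronous broadcasts on undirected graphs, \cite{XSR} gives a spectral sufficient condition, which also keeps the loads below one.

The value one is a natural barrier. At load one an agent forgets its own previous state, and above it the update is no longer a convex combination. Two equally weighted agents that update together at load one swap their states forever, so no larger bound holds on all networks. To our knowledge, it has not been determined which networks allow the barrier to be passed, or by how much.

Give agent $i$ the length $1/l_{ii}$. We call a network \emph{resonant} if the lengths of all cycles among its roots are multiples of one number that is at least twice the length of every root. The \emph{detuning} $\gamma(L)$ is the least relative increase of the lengths that produces resonance. We prove the following.

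First, for a fixed graph with a spanning tree, the supremum $\theta^*(L)$ of the load bounds that guarantee consensus under every schedule satisfies
\[
1+c_0\min\{\gamma(L),1\}\le\theta^*(L)\le1+\gamma(L).
\]
Here $c_0>0$ depends only on the number of agents and the ratio of the weights. Thus the barrier can be passed exactly on nonresonant networks, and the excess has order $\gamma(L)$ when $\gamma(L)\le1$.

Second, consider independently redrawn weights whose mean graph has a spanning tree, with nonanticipating update times. For every $\delta\in(0,1/2)$, some range of loads $[\delta,1+\epsilon]$ guarantees almost sure consensus, unless all roots have deterministic in-degrees and the mean network is resonant. In that exceptional case, consensus can fail with loads at most one.

Third, in both models, even a resonant network needs only one root to stay a fixed amount below load one. All other agents may slightly exceed it.

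In discrete time, it is known that delayed or missing self-weights can cause periodic behaviour, and that aperiodicity or random updating can remove it \cite{LAJ,Nowak,CXCL}. Our criterion is in the same spirit, but it must hold against arbitrary real update times, and it differs from aperiodicity of the graph. We use the update recursion of \cite{LLJC}, the usual quadratic energy (see, e.g., \cite{NC}), Datko's integral criterion \cite{Datko}, and the known principle that a strict contraction can absorb small negative weights (cf.\ \cite{Gen}). The new steps are a lower bound on the energy cost of a jump that is linear in the detuning, and the construction of weight sequences that force contraction under every timing.

Section \ref{secP} defines resonance. Section \ref{secM} states and proves the two theorems, Section \ref{secE} works out examples, and Section \ref{secC} concludes. Two combinatorial lemmas are proved in the Appendix.

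\section{Preliminaries}\label{secP}

There are $n\ge2$ agents. A Laplacian $L$ has zero row sums and nonpositive off-diagonal entries. Its graph $\mathcal G(L)$ has an edge $j\to i$, of weight $-l_{ij}$, when $l_{ij}<0$. We then say that row $i$ \emph{listens to} $j$. A row with $l_{ii}>0$ has the \emph{time constant} and normalized weights
\[
h_i=1/l_{ii},\qquad p_{ij}=-l_{ij}/l_{ii}\quad(j\ne i),\qquad p_{ii}=0 .
\]

A \emph{root} is a vertex from which all others can be reached, and $R$ is the set of roots. The graph has a spanning tree if and only if $R\ne\emptyset$. In that case $R$ is strongly connected, and roots listen only to roots. If $|R|=1$, the root is a leader with a zero row. All other agents have $l_{ii}>0$. If $|R|\ge2$, let $(\mu_i)_{i\in R}$ be the positive probability vector with $\sum_{i\in R}\mu_ip_{ij}=\mu_j$ for $j\in R$.

Given a positive vector $h'=(h_i')_{i\in R}$, the \emph{length} of a walk $i_0\to i_1\to\dots\to i_k$ in $R$ is $h'_{i_1}+\dots+h'_{i_k}$.

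\begin{definition}
Let $|R|\ge2$. The vector $h'$ is \emph{resonant} if there is $T\ge2\max_{i\in R}h_i'$ such that every directed cycle in $R$ has length in $T\mathbb Z$. The Laplacian $L$ is resonant if $(h_i)_{i\in R}$ is. Its \emph{detuning} is
\[
\gamma(L)=\inf\{s\ge0:\ \text{some resonant $h'$ has } h_i\le h_i'\le(1+s)h_i\text{ for all }i\in R\},
\]
with $\inf\emptyset=\infty$. If $|R|=1$, then $L$ is nonresonant and $\gamma(L)=\infty$.
\end{definition}

The condition on the cycles holds if and only if there are phases $\phi_i$ with
\begin{equation}\label{phase}
\phi_i\equiv\phi_j+h_i'\pmod T\quad\text{for every edge $j\to i$ in $R$}.
\end{equation}
Indeed, one can take for $\phi_i$ the length of any walk from a fixed root to $i$. The number $T$ lies between $2\max h_i'$ and the length of any cycle, so the resonant vectors form a closed subset of the positive orthant. Hence a finite infimum $\gamma(L)$ is attained, and $\gamma(L)=0$ exactly when $L$ is resonant.

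\section{Self-Triggered Consensus Algorithm}\label{secM}

A \emph{schedule} gives each agent update times $0=t_i^0<t_i^1<\cdots$ tending to infinity. The sets $[t_i^k,t_i^{k+1})$ are the \emph{intervals of agent $i$}. On such an interval, the held value is $z_i(t)=x_i(t_i^k)$. The distributed algorithm of \cite{LLJC} is
\begin{equation}\label{alg}
\dot x_i(t)=-\sum_{j=1}^nl_{ij}z_j(t),\qquad i=1,\dots,n .
\end{equation}
It reaches consensus if all $x_i(t)$ converge to a common limit.

Let $I$ be an interval of an agent $i$ that is not a leader, with load $\theta=|I|/h_i$. Let $a$ be the value held on $I$, and $a^+$ the next value. Integration gives
\begin{equation}\label{rec}
a^+=(1-\theta)a+\theta\bar z_I,\qquad \bar z_I=\frac1{|I|}\int_I\sum_jp_{ij}z_j(t)\,dt .
\end{equation}

\subsection{Fixed Topologies}

If $|R|\ge2$, the quantity $x^*=\sum_{i\in R}\mu_ih_ix_i(t)/\sum_{i\in R}\mu_ih_i$ is conserved. If $|R|=1$, let $x^*$ be the state of the leader. Put $l_{\max}=\max_il_{ii}$. Let $\theta^*(L)$ be the supremum of all $\theta$ such that \eqref{alg} reaches consensus for every initial state and every schedule with loads at most $\theta$.

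\begin{theorem}\label{thmF}
Suppose that $\mathcal G(L)$ has a spanning tree and that the ratio of any two edge weights is at most $\kappa$. There are $c_0,C_0>0$, depending only on $n$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] Let $\alpha\in[0,1/2]$, and suppose that $\gamma_*:=\min\{1,\max\{\gamma(L),\alpha\}\}$ is positive. Assume that all loads are at most $1+c_0\gamma_*$. If $\alpha>0$, assume also that one root has all its loads at most $1-\alpha$. Then
\[
\max_i|x_i(t)-x^*|\le C_0\gamma_*^{-1/2}e^{-c_0\gamma_*l_{\max}t}\max_i|x_i(0)-x^*| .
\]
\item[(ii)] If $\gamma(L)<\infty$, consensus fails for some initial state and some schedule whose loads lie in a finite subset of $(0,1+\gamma(L)]$.
\end{enumerate}
In particular,
\begin{equation}\label{two}
1+c_0\min\{\gamma(L),1\}\le\theta^*(L)\le1+\gamma(L),
\end{equation}
and loads at most one guarantee consensus if and only if $L$ is nonresonant.
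\end{theorem}

The proof rests on two lemmas. The first constructs a persistent wave of signs.

\begin{lemma}\label{lemW}
Let $h'$ be resonant with $h_i'\ge h_i$ for $i\in R$. Fix $r\in R$, and let $x_r(0)=1$ and $x_i(0)=0$ for $i\ne r$. There is a schedule for the roots, with finitely many distinct loads, all at most $\max_ih_i'/h_i$, under which $x_r(t)$ cannot converge to a nonzero limit. This remains true if the roots change their $p_{ij}$ at their updates, provided that they keep their time constants and use only edges of $\mathcal G(L)$.
\end{lemma}

\begin{IEEEproof}
Take phases as in \eqref{phase} with $\phi_r=0$. Let $f$ be $T$-periodic, equal to $1$ on $[0,T/2)$ and to $-1$ on $[T/2,T)$, and put $f_i(t)=f(t-\phi_i)$. Then $f_j(t)=f_i(t+h_i')$ for every edge $j\to i$ in $R$.

Divide each half-period on which $f_i$ is constant as follows. The last interval has length $h_i'\le T/2$. The remainder, if any, is cut into a fixed number of equal intervals of length at most $h_i$. Restrict this schedule to $t\ge0$, adding an update at $0$ where necessary.

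We show by induction over the updates that $f_iz_i\ge0$ for all roots. On each interval of $i$, every in-neighbour $j$ has $f_j$ equal to the value of $f_i$ on the next interval. So the term $\theta\bar z_I$ in \eqref{rec} has the required sign. So does $(1-\theta)a$, because $\theta\ge1$ when $f_i$ changes sign at the end of $I$, and $\theta\le1$ otherwise. The only possible exception is a shortened first interval, and there $i\ne r$ and $a=0$.

Thus $x_r$ is nonnegative at arbitrarily late times, and also nonpositive at arbitrarily late times.
\end{IEEEproof}

For the rest of this subsection, $c$ and $C$ denote positive constants that depend only on $n$ and $\kappa$ and may change from line to line. Scale time so that $\max_{i\in R}h_i=1$; if $|R|=1$, take the maximum over the other agents instead. Then $c\le h_i\le C$, and $p_{ij}\ge c$ on edges. Also $\mu_i\ge c$, since $\mu_j\ge\mu_ip_{ij}$.

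For an interval $I$ as in \eqref{rec}, with load $\theta=\theta_I\le2$, define
\[
A_I=\int_I\sum_jp_{ij}(z_j-\bar z_I)^2dt,\qquad B_I=|I|(\bar z_I-a)^2,\qquad Q_I=A_I+|1-\theta|B_I .
\]
For every constant $y$ we have $\int_I\sum_jp_{ij}(z_j-y)^2dt=A_I+|I|(\bar z_I-y)^2$. Taking $y=a,a^+,0$ and using \eqref{rec}, we obtain
\begin{gather}
\int_I\sum_jp_{ij}(z_j-z_i)^2dt=A_I+B_I,\qquad h_i(a^+-a)^2=\theta B_I,\label{id1}\\
\int_I\sum_jp_{ij}(z_j-a^+)^2dt=A_I+(1-\theta)^2B_I\le Q_I,\label{id2}\\
h_i\big((a^+)^2-a^2\big)=\int_I\Big(\sum_jp_{ij}z_j^2-z_i^2\Big)dt-A_I-(1-\theta)B_I .\label{id3}
\end{gather}
These identities also hold for an initial part of an interval, with $a^+$ the value of $x_i$ at its right end.

The second lemma bounds the cost of a jump from below.

\begin{lemma}\label{lemJ}
Let $|R|\ge2$ and $\Lambda=10n^2$. Assume that all loads are at most $2$ and, if $\alpha>0$, that one root has all loads at most $1-\alpha$. Suppose that the held value of a root $r$ jumps by $\Delta$ at a time $t_0\ge\Lambda$. Let $Q$ be the sum of $Q_I$ over the intervals of roots that meet $[t_0-\Lambda,t_0+\Lambda]$. Then $\gamma_*\Delta^2\le CQ$.
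\end{lemma}

\begin{IEEEproof}
Shift time and scale the solution so that $t_0=0$ and $\Delta=1$. Since $\gamma_*\le1$, we may assume that $Q$ is smaller than a suitable constant. Only the intervals counted in $Q$ are considered below.

\emph{Step 1: an unoccupied band of values.} List the values $a$ and $a^+$ of all these intervals. If $\theta_I\le1/2$, then $B_I\le2Q_I$. The loads sum to at most $C$, so \eqref{id1} and the Cauchy--Schwarz inequality give
\[
\sum_{\theta_I\le1/2}|a^+-a|\le C\sqrt Q\le1/2 .
\]
At most $C$ intervals have load above $1/2$. Cutting each agent's list at these intervals shows that all listed values are covered by at most $C$ segments of total length at most $1/2$. Hence there is an open band of width at least $c$, between $z_r(0-)$ and $z_r(0)$, that contains no listed value.

Label a value $1$ if it is above the band and $0$ if it is below. For $t$ in an interval of $i$, let $\chi_i(t)$ be the label of $a$, and $\chi_i^+(t)$ the label of $a^+$.

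\emph{Step 2: timing of the labels.} By \eqref{id1},
\[
\big||I|-h_i\big|\,(a^+-a)^2=\theta|1-\theta|B_I\le2Q_I .
\]
Together with \eqref{id2}, this gives a constant $C_1$ such that, for every $\beta>C_1Q$:
\begin{itemize}
\item if $a$ and $a^+$ have different labels, then $\big||I|-h_i\big|<\beta$;
\item for each edge $j\to i$ in $R$, the set $\{|t|\le\Lambda:\chi_j(t)\ne\chi_i^+(t)\}$ has measure less than $\beta$.
\end{itemize}
Take such a $\beta$, small. By the first property, successive switches of $\chi_i$ are at least $h_i-\beta$ apart, and so are those of $\chi_i^+$. Call a switch from $0$ to $1$ a \emph{rise}. The function $\chi_i^+$ rises at the start of an interval exactly when $\chi_i$ rises at its end, and that interval has length within $\beta$ of $h_i$.

Suppose that one of $\chi_j,\chi_i^+$ rises at $t$, where $|t|\le\Lambda-1$. It equals $0$ on $[t-\beta,t)$ and $1$ on $[t,t+\beta)$. By the second property, the other function takes the value $0$ somewhere in the first set and $1$ somewhere in the second. It therefore rises within $\beta$ of $t$.

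Consequently, the sets $S_i$ of rise times of $\chi_i$ in $(-\Lambda,\Lambda)$ satisfy the hypotheses of Lemma \ref{lemR} in the Appendix. That lemma gives $\gamma(L)\le C\beta$ and shows that every root has a rise. The first property then gives $\alpha\le C\beta$. Now let $\beta\downarrow C_1Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmF}]
For (ii), apply Lemma \ref{lemW} to a vector $h'$ that attains $\gamma(L)$, and give the other agents load one. A consensus value would have to equal $x^*>0$, which the lemma excludes.

For (i), subtract $x^*$ so that $x^*=0$. Put $\epsilon=c_0\gamma_*\le1$ and $N(t)=\max_i\max\{|x_i(t)|,|z_i(t)|\}$. For $t\ge s$, the value $z_i(t)$ is either $z_i(s)$ or a value of $x_i$ on $[s,t]$. Gronwall's inequality therefore gives
\begin{equation}\label{gron}
N(t)\le e^{C(t-s)}N(s).
\end{equation}
We shall prove that
\begin{equation}\label{datko}
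\int_s^\infty N(t)^2dt\le C\gamma_*^{-1}N(s)^2\qquad(s\ge0).
\end{equation}
It suffices to do so for schedules in which all sufficiently late intervals of nonleaders have load $1/2$. Indeed, any admissible schedule can be changed into one of these without altering the solution on a prescribed bounded time range, and $C$ does not depend on the schedule.

\emph{Step 1: the roots.} If $|R|=1$, the root stays at zero. Let $|R|\ge2$. In this step, sums run over the intervals $I\subset[s,\infty)$ of roots, and $i$ denotes the owner of $I$.

Multiply \eqref{id3} by $\mu_i$ and sum up to a large time $t$, cutting the last intervals at $t$. The left sides telescope. The integrals cancel because
\[
\sum_{i\in R}\mu_i\Big(\sum_jp_{ij}z_j^2-z_i^2\Big)=0,
\]
except on $[s,s+2]$, where \eqref{gron} applies. The late intervals have $A_I+(1-\theta_I)B_I\ge(A_I+B_I)/2$. Letting $t\to\infty$, we find that $\Sigma:=\sum\mu_i(A_I+B_I)$ is finite and that
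\[
\sum\mu_i\big(A_I+(1-\theta_I)B_I\big)\le CN(s)^2 .
\]
Since $\theta_I\le1+\epsilon$, it follows that
\begin{equation}\label{up}
\sum\mu_iQ_I\le2\epsilon\Sigma+CN(s)^2 .
\end{equation}

We next bound $\Sigma$. We always have $A_I\le Q_I$, and $B_I\le2Q_I$ if $\theta_I\le1/2$. The intervals that end by $s+\Lambda+2$ contribute at most $CN(s)^2$, by \eqref{gron}. Every remaining interval has $B_I\le2(a^+-a)^2$ by \eqref{id1}, and we apply Lemma \ref{lemJ} at its right end. These intervals have length at least $c$, so each $Q_{I'}$ is used at most $C$ times. Hence
\[
\gamma_*\Sigma\le C\sum\mu_iQ_I+CN(s)^2 .
\]
For small $c_0$, this and \eqref{up} give $\Sigma\le C\gamma_*^{-1}N(s)^2$.

By \eqref{id1}, \eqref{gron} and strong connectivity, the same bound holds for $\int_s^\infty(z_i-z_j)^2dt$ with $i,j\in R$, and hence for $\int_s^\infty\dot x_i^2dt$. It also holds for $\int_s^\infty(x_i-z_i)^2dt$, because $|x_i(t)-z_i(t)|^2\le2\int_{t-2}^t\dot x_i^2$ for $t\ge s+2$. Since $\sum_{i\in R}\mu_ih_ix_i=0$, we conclude that
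\begin{equation}\label{roots}
\int_s^\infty\sum_{i\in R}z_i^2\,dt\le C\gamma_*^{-1}N(s)^2 .
\end{equation}

\emph{Step 2: the other agents.} Suppose that the set $F$ of nonroots is nonempty, and let $P_F=[p_{ij}]_{i,j\in F}$. Every agent is reachable from $R$, so the row sums of $P_F^n$ are at most $1-c$. The vector $\omega^\top=\mathbf 1^\top\sum_{k\ge0}P_F^k$ therefore satisfies
\[
1\le\omega_j\le C,\qquad \omega_j-\sum_{i\in F}\omega_ip_{ij}=1\quad(j\in F).
\]
Multiply \eqref{id3} by $\omega_i$ and sum as before. Using $(\theta_I-1)B_I\le C\epsilon\int_I\sum_jz_j^2$, we get
\[
\int_s^t\sum_{j\in F}z_j^2\le CN(s)^2+C\int_s^t\sum_{j\in R}z_j^2+C\epsilon\int_s^t\sum_{j\in F}z_j^2 .
\]
For small $c_0$ the last term is absorbed, so \eqref{roots} extends to all agents. Intervals of nonleaders have length at most $C$, so $x_i-z_i$ is estimated through $\dot x_i$ as in Step 1. This proves \eqref{datko}.

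\emph{Step 3: the rate.} By \eqref{datko}, $G(s)=\int_s^\infty N^2$ satisfies $G'\le-c\gamma_*G$ almost everywhere, and $G(0)\le C\gamma_*^{-1}N(0)^2$. By \eqref{gron}, $N(t)^2\le CG(t-1)$ for $t\ge1$, and $N(t)\le CN(0)$ for $t\le1$. Since $l_{\max}\le C$, part (i) follows after decreasing $c_0$.

The lower bound in \eqref{two} follows with $\alpha=0$ if $\gamma(L)>0$, and with arbitrarily small $\alpha>0$ if $\gamma(L)=0$. The upper bound follows from (ii).
\end{IEEEproof}

\begin{remark}
Theorem 3 of \cite{LLJC} follows from (i) with $\alpha=\delta$. Its lower bound on the intervals can be dropped. Its upper bound is needed for at most one agent, and for none if $L$ is nonresonant.
\end{remark}

\subsection{Stochastically Switching Topologies}

Now each agent draws a new Laplacian row at every update, uses it in \eqref{alg} until its next update, and selects the length of that interval. The load is computed from the row in use, so \eqref{rec} remains valid. Number all updates $q=1,2,\dots$ in chronological order, breaking ties by the index of the agent. The initial state is deterministic.

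\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] For each $i$, $\nu_i$ is a probability law on the possible $i$th Laplacian rows with $0<l_-\le l_{ii}\le l_+<\infty$.
\item[(ii)] There is a filtration $\{\mathcal F_q\}$ such that the row and the interval length selected at update $q$ are $\mathcal F_q$-measurable. Given $\mathcal F_{q-1}$, this row has law $\nu_i$, where $i$ is the updating agent.
\item[(iii)] The graph of $\bar L$ has a spanning tree, where the $i$th row of $\bar L$ is the mean of $\nu_i$.
\end{enumerate}
\end{assumption}

This is the model of \cite[Theorem 5]{LLJC}, with causality made explicit. An interval may depend on the row just drawn and on the whole past, but not on future draws.

Roots and edges now refer to $\bar L$. We call the random network \emph{resonant} if $l_{ii}$ is $\nu_i$-almost surely constant for every root $i$, and $\bar L$ is resonant.

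\begin{theorem}\label{thmS}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] Suppose that the network is nonresonant. For every $\delta\in(0,1/2)$ there is $\epsilon>0$, depending only on $\delta$ and the laws $\nu_i$, such that loads in $[\delta,1+\epsilon]$ give consensus almost surely, at an exponential rate.
\item[(ii)] The same holds for a resonant network if, in addition, one fixed root keeps its loads at most $1-\delta$.
\item[(iii)] For a resonant network there are $\delta>0$, an initial state, and an update rule with loads in $[\delta,1]$ for which consensus fails with positive probability.
\end{enumerate}
\end{theorem}

Fix $\delta$ and put $H=2/l_-$. For loads in $[\delta,2]$, all intervals have length in $[\delta/l_+,H]$. Let $D(t)$ be the diameter of the set of all values held during $[t-H,t]\cap[0,\infty)$.

Suppose that the loads are at most $1+\epsilon\le2$. By \eqref{rec}, each update after time $s$ multiplies the length of the convex hull of the values held since $s-H$ by at most $1+\epsilon$. In particular,
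\begin{equation}\label{grow}
D(t)\le(1+\epsilon)^kD(s),\quad\text{where $k$ is the number of updates in $(s,t]$}.
\end{equation}

A \emph{program} is a family of right-continuous step functions $\sigma_i:\mathbb R\to\operatorname{supp}\nu_i$ with finitely many jumps, all at positive times. The next lemma provides one program that forces contraction under every timing.

\begin{lemma}\label{lemC}
In cases (i) and (ii) there are a root $r$, a program $\sigma$, and numbers $T_0>0$ and $\eta\in(0,1)$ with the following property. Suppose that the loads lie in $[\delta,1+\eta]$, with the additional restriction in case (ii). Suppose also that $r$ updates at a time $S\ge H$, and that every update of any agent $i$ at a time $t\in[S-H,S+T_0]$ selects a row within distance $\eta$ of $\sigma_i(t-S)$. Then
\[
D(S+T_0)\le(1-\eta)D(S).
\]
\end{lemma}

\begin{IEEEproof}
Take $r$ and $\sigma$ from Lemma \ref{lemS} in the Appendix. Suppose that the assertion fails for $T_0=m$ and $\eta=m^{-2}$, for every $m\ge2$. In each counterexample, shift $S$ to $0$ and change the states affinely so that the values held on $[-H,0]$ have convex hull $[0,1]$.

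There are $O(m)$ updates in $(0,m]$, and $(1+m^{-2})^{O(m)}\to1$. So all values held on $[-H,m]$ lie in $[-o(1),1+o(1)]$. Since $D(m)>1-m^{-2}$, \eqref{grow} gives $D(t)\to1$ as $m\to\infty$, for each fixed $t\ge0$.

The update times of each agent are uniformly separated, and the rows lie in a compact set. Along a diagonal subsequence, the update times, rows and held values all converge. The limit takes values in $[0,1]$. On each interval that ends after $0$, it has load at most one and satisfies \eqref{rec}, by dominated convergence. If such an interval starts at $t$, its row is $\sigma_i(t)$ or $\sigma_i(t-)$. Replacing $z$ by $1-z$ if necessary, we may assume that $z_r(0)>0$.

By Lemma \ref{lemS}, all $z_i$ in the limit are positive from some time $t_*\ge0$ on. On $[t_*,t_*+H+2]$ they take finitely many values, all at least some $\xi>0$. Then $\limsup_mD(t_*+H+1)\le1-\xi$, a contradiction.
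\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmS}]
For (i) and (ii), let $\epsilon\le\eta$, and let $\tau_q$ be the time of update $q$. This time, the updating agent and $D(\tau_q)$ are $\mathcal F_{q-1}$-measurable. The lower bound on the intervals gives a constant $M$, independent of $\epsilon$, such that $\tau_{q+M}>\tau_q+2H+T_0$ for all $q$.

Fix $q$, and let $S\le\tau_q+2H$ be the first update time of $r$ strictly after $\tau_q+H$. Consider the event that, for every $q'=q,\dots,q+M-1$, the updating agent $i$ draws a row within $\eta$ of $\sigma_i(\tau_{q'}-S)$. This target is $\mathcal F_{q'-1}$-measurable: it equals $\sigma_i(0)$ unless $S<\tau_{q'}$, and in that case $S$ is already known. There are finitely many possible targets, all in the supports. So each draw succeeds with conditional probability at least some constant $p_*>0$, and the event has conditional probability at least $p_*^M$. Lemma \ref{lemC} and \eqref{grow} give
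\[
\E\{D(\tau_{q+M})\mid\mathcal F_{q-1}\}\le(1+\epsilon)^{M+n}(1-\eta p_*^M)D(\tau_q).
\]

Choose $\epsilon$ so that the factor on the right is smaller than some $\zeta<1$. Then $\sum_k\zeta^{-k}D(\tau_{1+kM})$ has finite mean, so it is almost surely finite. Since $\tau_{1+kM}\le kMH$, \eqref{grow} shows that $D(t)$ decays exponentially almost surely. Finally, $|\dot x_i(t)|\le l_+D(t)$ and $|x_i(t)-z_i(t)|\le Hl_+D(t)$. So the states converge exponentially to a common limit.

For (iii), use the initial state and the deterministic root schedule of Lemma \ref{lemW} for $\bar L$, with $h'=h$. Give all other agents load one. The states stay in $[0,1]$, and the rows drawn by the roots are independent. The values held by the roots at time $t$ depend only on rows of intervals that have ended by $t$, so they are independent of the rows in use at $t$. Hence $\frac d{dt}\E x_i=-\sum_j\bar l_{ij}\E z_j$ for $i\in R$, and
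\[
\E\sum_{i\in R}\mu_ih_ix_i(t)=\mu_rh_r>0\qquad(t\ge0).
\]
If consensus held almost surely, its value would be zero by Lemma \ref{lemW}. This contradicts bounded convergence.
\end{IEEEproof}

\section{Examples}\label{secE}

\emph{Directed rings.} There is only one cycle, so resonance means that $\sum_ih_i\ge2\max_ih_i$. If $h_1$ is largest, then
\[
1+\gamma(L)=\max\Big\{1,\frac{h_1}{h_2+\dots+h_n}\Big\}.
\]
For two agents with weights $1$ and $1+s$, where $0\le s\le1$, Theorem \ref{thmF} gives $c_0s\le\theta^*(L)-1\le s$ with an absolute constant $c_0$.

\emph{Connected undirected graphs.} Each edge gives a cycle of length $h_i'+h_j'\le2\max_kh_k'$. So $h'$ is resonant exactly when it is constant and the graph is bipartite. Thus $1+\gamma(L)=\max_il_{ii}/\min_il_{ii}$ for bipartite graphs, and $\gamma(L)=\infty$ otherwise. The barrier can be passed unless the graph is bipartite with equal weighted degrees.

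\emph{Aperiodicity is not sufficient.} Take the cycles $1\to2\to1$ and $1\to3\to4\to1$, with $h=(1,1,\frac12,\frac12)$. The graph is aperiodic, but both cycles have length $2$. The network is resonant, and consensus can fail with loads at most one.

\emph{Random weights.} In the four-agent example of \cite[Section IV]{LLJC}, all in-degrees equal one. The mean graph is strongly connected and contains the cycles $1\to2\to1$ and $2\to4\to3\to2$, so it is nonresonant. The range $[0.1,0.9]$ used there can therefore be enlarged to $[0.1,1+\epsilon]$. By contrast, a ring with equal fixed weights is resonant. It becomes nonresonant as soon as one weight has a nondegenerate law.

\section{Conclusion}\label{secC}

For fixed graphs with a spanning tree, and for the independent switching model of Assumption \ref{ass}, resonance is the only obstruction to passing the inverse in-degree. For fixed graphs near resonance, the admissible excess is of the order of the detuning. We have not optimized $c_0$ or computed $\theta^*(L)$ exactly for nonresonant networks. The margin in Theorem \ref{thmS} comes from a compactness argument, and its order remains to be determined.

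\section*{Appendix: Combinatorial analysis of update times}

\subsection{Approximate waves force near-resonance}

\begin{lemma}\label{lemR}
Let $|R|\ge2$, $0<h_-\le h_i\le1=\max_{j\in R}h_j$ for $i\in R$, and $\Lambda=10n^2$. There are $\beta_0,C>0$, depending only on $n$ and $h_-$, with the following property. Let $0<\beta\le\beta_0$, and let $S_i\subset\mathbb R$, $i\in R$, be sets such that:
\begin{enumerate}
\item[(a)] some $S_r$ contains $0$;
\item[(b)] distinct points of $S_i$ are at least $2h_i-2\beta$ apart;
\item[(c)] for every edge $j\to i$ in $R$ and $|t|\le\Lambda-3$, $t\in S_j$ implies $\dist(t+h_i,S_i)\le2\beta$, and $t\in S_i$ implies $\dist(t-h_i,S_j)\le2\beta$.
\end{enumerate}
Then every $S_i$ is nonempty, and $\gamma(L)\le C\beta$.
\end{lemma}

\begin{IEEEproof}
Following paths from $r$, we find a point of every $S_i$ in $[-n,n]$. Choose $m\in R$ with $h_m=1$. Write the points of $S_m$ in increasing order as $s_k$, with $|s_0|\le n$. Let $\phi_i$ be the length of a fixed simple path from $m$ to $i$, with $\phi_m=0$. For an edge $e=(j\to i)$ in $R$, put $\lambda_e=\phi_j+h_i-\phi_i$, so that $|\lambda_e|\le n$.

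\emph{Step 1: an approximate period.} Put $\beta_1=4n\beta$. Apply (c) along the path to $j$, then along $e$, and then backwards along the path to $i$. Do the same in the opposite direction. For every $s\in S_m$ with $|s|\le7n^2$, this gives a point $F_\pm(s)\in S_m$ within $\beta_1$ of $s\pm\lambda_e$.

By (b), these points are unique and the maps $F_\pm$ are strictly increasing. Moreover, $F_\mp(F_\pm(s))=s$ for $|s|\le5n^2$. In this range $F_\pm$ sends consecutive points to consecutive points, since $F_\mp$ would send a point between the images to a point between the originals. Hence $F_\pm(s_k)=s_{k\pm k_e}$ there, for an integer $k_e$ with $|k_e|\le n$. Iteration gives
\begin{equation}\label{iter}
|s_{qk_e}-s_0-q\lambda_e|\le|q|\beta_1\qquad(q\in\mathbb Z,\ |q|\le n).
\end{equation}

The $\lambda_e$ along a simple cycle through $m$ sum to its length, which is at least one. So some edge $f$ has $\lambda_f\ge1/n$, and then $k_f\ge1$. Put $T=\lambda_f/k_f$ and $\beta_2=2n\beta_1$. By (b) and \eqref{iter}, $T\ge2-2\beta-\beta_1$. Estimating $s_{k_ek_f}$ by \eqref{iter} in two ways gives $|\lambda_e-k_eT|\le\beta_2$. Therefore, for every edge $e=(j\to i)$,
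\begin{equation}\label{approx}
|\phi_i-(\phi_j-k_eT)-h_i|\le\beta_2,\qquad h_i\le T/2+\beta_2 .
\end{equation}

\emph{Step 2: rounding.} Split the set $\{\phi_i:i\in R\}+(T/2)\mathbb Z$ into clusters by cutting at every gap longer than $2\beta_2$. It has at most $n$ points per period $T/2$. So for small $\beta$, every cluster has at most $n$ points and diameter at most $2n\beta_2$. Let $\Psi$ send each point to the least point of its cluster. Then $\Psi$ commutes with translation by $T/2$, and $y\le y'+2\beta_2$ implies $\Psi(y)\le\Psi(y')$. Define
\[
h_i'=\Psi(\phi_i)-\Psi(\phi_j-k_eT),\qquad e=(j\to i).
\]

By \eqref{approx}, the points $\phi_j-k_eT$ for different edges into $i$ lie in one cluster, so $h_i'$ is well defined. Also $\phi_i\le(\phi_j-k_eT+T/2)+2\beta_2$, so $h_i'\le T/2$. Finally, $|h_i'-h_i|\le(2n+1)\beta_2$, so $h_i'>0$. The phases $\Psi(\phi_i)$ satisfy \eqref{phase}, and hence $h'$ is resonant. Multiplying $h'$ by $\max_ih_i/h_i'$ gives a resonant vector between $h$ and $(1+C\beta)h$.
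\end{IEEEproof}

\subsection{Programs that spread positivity}

We use the notation of Theorem \ref{thmS}. Given a root $r$ and a program $\sigma$, a \emph{$\sigma$-trajectory} consists of update times $t_i^0\le0<t_i^1<\cdots$ tending to infinity, with $t_r^0=0$, and nonnegative step functions $z_i$ on $[-H,\infty)$. On each interval $[t,t')$ of agent $i$, we require that $z_i$ is constant, the row is $\sigma_i(t)$ or $\sigma_i(t-)$, the load is at most one, and \eqref{rec} holds.

\begin{lemma}\label{lemS}
If the random network is nonresonant, there are a root $r$ and a program $\sigma$ such that every $\sigma$-trajectory with $z_r(0)>0$ has $z_i(t)>0$ for all $i$ and all large $t$. Whether or not the network is resonant, the same holds for any prescribed root $r$ if only trajectories in which $r$ has all loads below one are considered.
\end{lemma}

\begin{IEEEproof}
Let $Z_i=\{t\ge0:z_i(t)>0\}$. Call an interval \emph{full} if its load is one, and \emph{fed} if it meets $Z_j$ for some $j$ to which its row listens. Such an intersection has positive measure, since all intervals are closed on the left and open on the right. From \eqref{rec} we obtain:
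\begin{enumerate}
\item[(P)] The value after a fed interval is positive. A run of positive values can end only with an interval that is full and not fed.
\item[(T)] Suppose that $v\ge0$ lies in a fed interval of $i$ with time constant $h$, and that no later interval of $i$ has a smaller time constant. Then $v+h\in Z_i$.
\end{enumerate}
For (T), the interval ends at some $s\in(v,v+h]$, and (P) gives $[s,s+h)\subset Z_i$.

For each edge $j\to i$, fix a row in $\operatorname{supp}\nu_i$ that listens to $j$. Once $r$ is chosen, fix a spanning tree rooted at $r$, and let $\pi(i)$ be the parent of $i\ne r$. In all programs below, each $i\ne r$ eventually uses the row for $\pi(i)\to i$. By (P) and induction along the tree, it suffices to show that $Z_r$ contains a half-line.

If $r$ has no full intervals, this is immediate from (P), and a constant program suffices. This proves the second assertion. The first has two cases.

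\emph{Case 1: every root has a deterministic time constant.} Then $\bar L$ is nonresonant. Choose a root $r$ with $h_r$ maximal, and let $\pi(r)$ be an in-neighbour of $r$. The tree path to $\pi(r)$ and the edge $\pi(r)\to r$ form a cycle $\mathcal C$ in $R$. Let $w$ be its length.

For $j\in R$, let $U_j$ be the set of lengths of walks from $r$ to $j$, with $0\in U_r$. The group $U_r-U_r$ contains the length of every cycle in $R$. If it had no element in $(0,2h_r)$, it would equal $T\mathbb Z$ with $T\ge2h_r$, and $\bar L$ would be resonant. So there are $u_1,u_2\in U_r$ with $g=u_2-u_1\in(0,2h_r)$. Choose an integer $k_0\ge w/g$ and put $T_1=k_0u_2$. Then
\begin{equation}\label{ap}
T_1-kg\in U_r\qquad(k=0,\dots,k_0).
\end{equation}

Fix a strictly decreasing function $\rho:[0,\infty)\to(g/2,h_r]$. A \emph{mark} is a pair $(j,u)$ with $j\in R$ and $u\in U_j\cap[0,T_1]$; there are finitely many. For an edge $j\to i$ in $R$, the mark $(j,u)$ is \emph{pending} for $i$ at time $t$ if $t<u+\rho(u+h_i)$.

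For a root $i$, let $\sigma_i(t)$ be the row for $j\to i$, where $(j,u)$ is the pending mark with least $u$, ties being broken by $j$. If no mark is pending, or if $i\notin R$, use the row for $\pi(i)\to i$. This defines a program.

Call a pair $(j,u)$ \emph{good} if $[u,u+\rho(u))\subset Z_j$. Suppose that the row of an interval $[t,t')$ of $i$ was chosen for a good mark $(j,u)$ with $u<t'$. Then $t\le u+\rho(u+h_i)<u+\rho(u)$, so the interval is fed.

By (P), $(r,0)$ is good. Let $(j,u)$ be a mark, assume that all marks with time at most $u$ are good, and let $j\to i$ be an edge in $R$. Take $v\in[u,u+\rho(u+h_i))$, and let $[t,t')$ be the interval of $i$ that contains $v$. The mark $(j,u)$ is pending at $t$ and before $t$. So the row was chosen for a mark with time at most $u<t'$, and the interval is fed. By (T), $v+h_i\in Z_i$. Thus $(i,u+h_i)$ is good. By induction on $u$, all marks and all their successors $(i,u+h_i)$ are good.

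Next let $i\in R$, $v>T_1$ and $v\in Z_{\pi(i)}$. The interval of $i$ that contains $v$ either listens to $\pi(i)$ or has a row chosen for a good mark with time less than $v$. In both cases it is fed, so $v+h_i\in Z_i$.

Starting from the marks \eqref{ap} and going around $\mathcal C$, we obtain
\[
T_1-kg+lw+[0,g/2]\subset Z_r\qquad(k=0,\dots,k_0;\ l=0,1,\dots).
\]
Hence every sufficiently late time segment of length $h_r>g/2$ meets $Z_r$. By transport along $\mathcal C$, the same holds for $Z_{\pi(r)}$. So all late full intervals of $r$ are fed. Since $Z_r$ is unbounded, (P) shows that it contains a half-line.

\emph{Case 2: some root $r$ has a random time constant.} Choose a \emph{short} and a \emph{long} row in $\operatorname{supp}\nu_r$, with time constants $h<h'$. Let them listen to $j$ and $j'$, respectively. Every other agent always uses its tree row. By (T), there are constants $d,d'>0$ with
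\[
Z_r+d\subset Z_j,\qquad Z_r+d'\subset Z_{j'} .
\]
Put $w=d+h$. From now on, all intervals belong to $r$ and are called short or long according to their row. The program will lengthen a positive run on each round trip, and then switch to the long row for good.

Let $\beta=\min\{h,h'-h\}/10$ and $\ell_0=h/2$. As long as $\ell_k\le w-h'$, put
\[
\beta_k=\begin{cases}\beta,&\ell_k\le w-h'-2\beta,\\2\beta,&\text{otherwise},\end{cases}
\qquad\ell_{k+1}=\ell_k+\beta_k,\qquad y_k=kw+d+\ell_k .
\]
Let $K\ge0$ be the first index with $\ell_K>w-h'$. Then $\beta_k=\beta$ for $k<K-1$. Choose an integer $K'$ with $(K'-K)w\ge d'$, and put $y_*=K'w+d+\ell_K$. Let $\sigma_r$ be the long row on $[y_k,y_k+2\beta_k)$ for $k<K$ and on $[y_*,\infty)$, and the short row elsewhere.

\emph{Lengthening the run.} We claim that $[kw,kw+\ell_k]\subset Z_r$ for $k\le K$. For $k=0$ this follows from (P). Assume it for some $k<K$. A long interval that starts in $[y_l,y_l+2\beta_l]$ with $l<k$ ends by
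\[
y_l+2\beta+h'\le(l+1)w+d\le kw+d .
\]
So every interval that meets $[kw+d,y_k)$ is short, and hence fed. The one containing $kw+d$ ends at some $s\le(k+1)w$, and $z_r(s)>0$.

A later interval that is full and not fed must start at or after $y_k$. If it starts before $y_k+2\beta_k$, it is long, because a short interval starting at $y_k$ would be fed. Since $2\beta_k<h'-h$, it ends no earlier than $y_k+2\beta_k+h$ in either case. Thus
\begin{equation}\label{run}
[s,\ (k+1)w+\ell_k+2\beta_k)\subset Z_r ,
\end{equation}
which proves the claim for $k+1$.

\emph{Making the gaps shorter than $h'$.} If every long interval that starts before $y_*$ ends by $Kw+d$, put $J=[Kw,Kw+\ell_K]$.

Otherwise $K\ge1$. Let $s'>Kw+d$ be the right end of the last such interval. That interval starts in $[y_{K-1},y_{K-1}+2\beta_{K-1}]$, hence inside the run \eqref{run} for $k=K-1$. So $[Kw,s')\subset Z_r$ and $s'\le Kw+d+4\beta$. In this case put $J=[s'-d,s')$, and note that
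\[
4\beta<\ell_K\le w-h'+2\beta<d .
\]

In both cases $J\subset Z_r$, $|J|>w-h'$, and $J$ contains $Kw+\ell_K$ together with a left neighbourhood of that point. Moreover, every interval that meets $[\inf J+d,y_*)$ is short. Repeated use of (T) gives
\begin{equation}\label{per}
\bigcup_{l\ge0}(J+lw)\cap(-\infty,y_*+h)\subset Z_r .
\end{equation}
Hence every time segment of length $h'$ contained in $[\inf J,y_*+h)$ meets $Z_r$.

\emph{The final switch.} By \eqref{per}, $Z_r$ contains $y_*-d$ and a left neighbourhood of it. So the last interval that starts before $y_*$, which is short, is fed. It ends at some $s_*\in[y_*,y_*+h)$, and $z_r(s_*)>0$.

Suppose that this positive run ends, with a full interval $I$ that is not fed. Then $I$ is long, since a short interval could start only at $y_*$ and would be fed. So $I-d'$ misses $Z_r$. But $[s_*,\sup I)\subset Z_r$, and therefore
\[
I-d'\subset[y_*-d',s_*)\subset[\inf J,y_*+h).
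\]
This segment has length $h'$, so it meets $Z_r$, a contradiction. Hence $[s_*,\infty)\subset Z_r$.
\end{IEEEproof}

\end{document}
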